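# Noisy Interactive Search on Graphs with Several Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many rounds $k$ cooperating agents need to find a target vertex in a worst-case $n$-vertex graph, when each feedback is correct with probability $p$ and adversarially incorrect otherwise. The answer is $(1+o(1))\log n/C$, where $C$ is the optimal growth rate of $k$ gamblers with a joint bankroll. A second agent always helps, but no fixed number of agents reaches $\log(2p)$ bits per round. If feedback is shared at once, the gap to this limit is $O(1/k)$. If it stays private for one round, as in the game of Gao and Reyzin, the gap is $\Theta(1/\log k)$, and we find its leading constant.**

## I. Introduction

This paper asks how much a searcher gains from partners when the feedback is noisy and the graph is arbitrary. In the model of Emamjomeh-Zadeh, Kempe and Singhal [2], a query to a vertex is answered either by declaring it the target or by naming a neighbor on a shortest path to the target. If each answer is correct with probability $p>\frac12$, one agent needs $(1+o(1))\log n/(1-H(p))$ queries in the worst case [2], [4], [5]. Here $H$ is the binary entropy and logarithms are to base 2. For one agent, the path is already the hardest graph [6].

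Gao and Reyzin [1] introduced a version with two agents who query simultaneously. Each receives its own feedback at once and learns its partner's one round later. They gave a one-step cooperative strategy for truthful feedback on trees, and left general graphs and noise for future work. We ask for the optimal speed of the entire search with both features present, and for the cost of the one round of privacy. For $k\ge2$ agents, the only earlier bounds we know are the immediate ones, which place the speed between $1-H(p)$ and $k(1-H(p))$ bits per round.

Several related models have been studied. Rounds of simultaneous noiseless queries appear in [2], mainly as a question of computational complexity. Search in general graphs underlies the interactive learning framework of [3]. Collaborating players who answer noisy membership questions are studied in [7], and binary search with delayed answers in [8].

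Our answer is expressed through Kelly's theory of gambling [9]. The growth rate of $k$ simultaneous bets without delay is known [10], as is the benefit of pooling wealth [11]. The resulting rule averages simultaneous evidence instead of multiplying it, as one does with dependent e-values [12]. Our contributions are the equivalence of search with betting, whose main part is a family of hard graphs, and the analysis of betting with private outcomes.

### A. Results summary

Let $d=0$ denote shared feedback and $d=1$ private feedback. Let $T_d(n)$ be the number of rounds needed on the worst graph with at most $n$ vertices. For fixed $k$, $p$ and error probability, Theorems 4 and 5 give

$$T_d(n)=(1+o(1))\,\frac{\log n}{C_d(k,p)},\tag{1}$$

where $C_d(k,p)$ is the growth rate of the betting game in Section III. Table I describes this rate.

TABLE I: Optimal bits per round on worst-case graphs. Here $s=p^2+(1-p)^2$ and $Z\sim\mathrm{Bin}(k,p)$.

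| agents | shared feedback | private feedback |
|---|---|---|
| 1 (known) | $1-H(p)$ | $1-H(p)$ |
| 2 | $s\,(1-H(p^2/s))$ | strictly between $1-H(p)$ and the shared rate |
| $k$ | $\max_{0\le\lambda\le1}\mathbb E\log\left(1-\lambda+\frac{2\lambda Z}{k}\right)$ | limit of finite concave programs (Lemma 2) |
| $k\to\infty$ | $\log(2p)-O(1/k)$ | $\log(2p)-(1+o(1))\dfrac{\log(2p)\log(1/p)}{\log k}$ |

For example, at $p=\frac34$ one agent gains $0.189$ bits per round, two agents with shared feedback gain $0.332$, and the limit is $0.585$. To come within $\epsilon$ of the limit, $O(1/\epsilon)$ agents suffice with shared feedback, whereas $2^{\Theta(1/\epsilon)}$ are needed with private feedback.

## II. Model of the search game

Let $G=(V,E)$ be a connected undirected graph with positive edge lengths, known to the agents. The **feedback** to a query $q$ is a vertex $z$ equal or adjacent to $q$. The vertices consistent with it are $S(q,q)=\{q\}$ and, for $z\ne q$,

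$$S(q,z)=\{v:\operatorname{dist}(q,v)=\operatorname{length}(qz)+\operatorname{dist}(z,v)\}.$$

Feedback is correct if the target $t$ lies in $S(q,z)$.

Fix $\frac12<p<1$ and write $\delta=2p-1$. In each round the $k$ agents query simultaneously. Each query then receives an independent **coin**, equal to $+1$ with probability $p$ and $-1$ otherwise. An adversary, who chose $t$ and sees all queries and coins so far, supplies the feedback. It must be correct when the coin is $+1$ and incorrect when it is $-1$. Section IV-C treats the variant in which the adversary may also answer correctly on a $-1$.

A **slot** $e=(i,r)$ is the turn of agent $i$ in round $r$. For a delay $d\in\{0,1\}$, write

$$(j,r')\prec(i,r)\quad\text{if}\quad r'<r-d,\quad\text{or}\quad j=i\text{ and }r'<r.$$

The query in slot $e$ may depend on a common random seed and on the feedback in slots $e'\prec e$. The relation $\prec$ is transitive, and an agent can compute all queries of earlier rounds from what it knows.

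The case $d=1$ gives an agent the information used in the weight update of [1]. There, the partner's earlier feedback is inferred from its queries, and here it is granted directly. Our lower bound therefore also applies to agents who see only each other's queries.

After the last round, the team pools its feedback and names a vertex. For a fixed $\eta\in(0,1)$, let $T_d(n)$ be the least number of rounds that suffices, on every graph with at most $n$ vertices, to name $t$ with probability at least $1-\eta$ against every adversary. In (1), $k$ and $p$ are fixed as $n\to\infty$. Limits in $k$ or $p$ always refer to the constant $C_d(k,p)$.

## III. A betting game for the agents

We first remove the graph and let the agents bet on their coins at even odds.

### A. The growth rate

*1) Plans:* Let $\Omega_T=\{\pm1\}^{[k]\times[T]}$, and let $P$ be the law of independent coins on it. A **plan** consists of stakes $a_e(\xi)\ge0$, each depending only on $\xi_{\prec e}=(\xi_{e'})_{e'\prec e}$, such that the final wealth

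$$W(\xi)=1+\sum_e a_e(\xi)\,\xi_e$$

is nonnegative for every $\xi\in\Omega_T$. Let $W_r$ be the wealth after $r$ rounds. Setting all outcomes from round $r$ onward to $-1$ shows that

$$\sum_i a_{i,r}\le W_{r-1}.\tag{2}$$

Hence $0\le W_r\le2^r$, and the plans form a compact convex set. Define

$$K_T=\max_{\text{plans}}\mathbb E_P\log W,\qquad C_d=C_d(k,p)=\inf_{T\ge1}\frac{K_T}{T}.$$

If agent 1 always stakes a fraction $\delta$ of the wealth and the others abstain, then $\mathbb E_P\log W=T(1-H(p))$. So $C_d\ge1-H(p)>0$. Since $P$ has full support, an optimal plan has $W>0$ everywhere.

*2) Duality:* Call a law $Q$ on $\Omega_T$ **subfair** if $\mathbb E_Q[\xi_e\mid\xi_{\prec e}]\le0$ for every slot $e$. Let $D$ denote relative entropy. For every plan and every $Q$ of full support, Jensen's inequality gives

$$\mathbb E_P\log W\le D(P\|Q)+\log\mathbb E_QW.\tag{3}$$

The next lemma is an instance of the standard duality for log-optimal betting (see [13]).

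**Lemma 1.** *$K_T$ is the minimum of $D(P\|Q)$ over subfair laws $Q$.*

*Proof.* If $Q$ is subfair then $\mathbb E_QW\le1$, so $K_T\le D(P\|Q)$ by (3).

Conversely, take an optimal plan and put $Q(\xi)=P(\xi)/W(\xi)$. Since $W>0$, small changes that keep the stakes nonnegative give plans. Scaling all stakes by a factor near 1 and differentiating gives $\mathbb E_P[(W-1)/W]=0$, so $Q$ is a probability law. Increasing $a_e$ on one event $\{\xi_{\prec e}=y\}$ gives $\mathbb E_P[\xi_e\mathbf 1\{\xi_{\prec e}=y\}/W]\le0$, so $Q$ is subfair. Finally, $D(P\|Q)=\mathbb E_P\log W=K_T$. $\square$

*3) Repetition:* To **repeat** a plan, play it, stake nothing for $d$ rounds, and play it again with all stakes multiplied by the current wealth. The pause lets every agent learn that wealth.

**Lemma 2.** *For every $T$, we have $K_T/(T+d)\le C_d\le K_T/T$. The two bounds differ by at most $d/T$.*

*Proof.* Repeating an optimal plan $N$ times gives $NK_T\le K_{N(T+d)}$. A product of subfair laws on consecutive blocks of rounds is subfair, so Lemma 1 gives $K_{N(T+d)}\le(T+d)K_N$. Thus $K_T/(T+d)\le K_N/N$ for every $N$. The upper bound is the definition of $C_d$, and the last claim follows from $K_T\le T$. $\square$

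### B. Betting with shared feedback

Plan for $d=0$: every agent stakes the fraction $\lambda/k$ of the current wealth.

**Theorem 1.** *With $Z\sim\mathrm{Bin}(k,p)$,*

$$C_0(k,p)=\max_{0\le\lambda\le1}\mathbb E\log\Big(1-\lambda+\frac{2\lambda Z}{k}\Big),$$

*and*

$$\log(2p)-\log\frac{k+2}{k+1}\le C_0(k,p)<\log(2p).$$

*For two agents, $C_0(2,p)=s\,(1-H(p^2/s))$, where $s=p^2+(1-p)^2$.*

*Proof.* Lemma 2 gives $C_0=K_1$. Equal stakes are optimal by symmetry and concavity, which proves the formula. The maximizer has $\lambda<1$, so Jensen's inequality gives $C_0\le\log(1+\lambda\delta)<\log(2p)$.

For $\lambda=k/(k+2)$, the wealth is $W=2(Z+1)/(k+2)$. Since

$$\mathbb E\frac1{Z+1}=\frac{1-(1-p)^{k+1}}{(k+1)p},$$

we obtain $\mathbb E\log W\ge-\log\mathbb E[1/W]\ge\log\frac{2p(k+1)}{k+2}$.

For $k=2$ the objective is $p^2\log(1+\lambda)+(1-p)^2\log(1-\lambda)$. It is maximized at $1+\lambda=2p^2/s$. $\square$

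### C. Betting with private feedback

When $d=1$, winnings can be staked again at once by the agent who won them, but they must sit out a round to reach another agent. This suggests the following plan.

Plan for $d=1$ and large $k$: set aside a small reserve $\alpha$ and divide the rest equally. Each agent stakes its whole account in each of $L$ rounds.

**Theorem 2.** *For every $k\ge2$,*

$$1-H(p)<C_1(k,p)<C_0(k,p).$$

*For fixed $p$, as $k\to\infty$,*

$$\log(2p)-C_1(k,p)=(1+o(1))\,\frac{\log(2p)\log(1/p)}{\log k}.$$

*Proof.* **Part 1, a second agent helps.** Give half the wealth to each of two agents, and let each always stake the fraction $\delta$ of its own account. After $T$ rounds, $W=(W'+W'')/2$. Here $\log W'$ and $\log W''$ are independent sums of $T$ i.i.d. nonconstant terms of mean $1-H(p)$. By the central limit theorem,

$$\mathbb E_P\log W\ge\mathbb E_P\max(\log W',\log W'')-1=T(1-H(p))+\Omega(\sqrt T).$$

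For large $T$, Lemma 2 gives $C_1>1-H(p)$.

**Part 2, privacy costs something.** For $d=0$ and $T=2$, the optimum $2C_0$ is attained by

$$W^*=\prod_{r=1}^2\Big(1+\frac\lambda k\sum_i\xi_{i,r}\Big),\qquad\lambda>0.$$

By strict concavity, no other wealth function attains it. Every private plan is also a shared plan. Over two rounds, the wealth of a private plan is a sum of terms that each involve the outcomes of only one agent. The multilinear expansion of $W^*$ contains $\xi_{1,1}\xi_{2,2}$, so $W^*$ is not of this form. Hence for $d=1$ we have $C_1\le K_2/2<C_0$.

**Part 3, the lower bound for large $k$.** Use the plan above with $\alpha=1/\log k$ and with $L$ the largest integer satisfying $kp^L\ge\log^4k$. Then

$$W=\alpha+(1-\alpha)2^LZ/k,\qquad Z\sim\mathrm{Bin}(k,p^L).$$

By Chebyshev's inequality, $Z\ge(1-\alpha)kp^L$ except with probability at most $\alpha^2$. On that event $W\ge(1-\alpha)^2(2p)^L$, and always $W\ge\alpha$. Since $L=O(\log k)$, it follows that $\mathbb E_P\log W\ge L\log(2p)-o(1)$. By Lemma 2,

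$$C_1\ge\log(2p)-\frac{\log(2p)+o(1)}{L+1},\qquad L=(1+o(1))\frac{\log k}{\log(1/p)}.$$

**Part 4, the upper bound for large $k$.** We show that for every integer $L\ge1$,

$$C_1\le\frac{L}{L+1}\log(2p)+kp^L.\tag{4}$$

Taking the least $L$ with $kp^L\le1/\log^2k$ then matches Part 3.

We first describe an arbitrary private plan by individual accounts. Set $a_{i,T+1}=0$. For $r\le T$, fix the outcomes before round $r$, and let $c_r=W_{r-1}-\sum_ia_{i,r}$ be the unstaked cash. The stake $a_{i,r+1}$ is now a function $A_i$ of $\xi_{i,r}$ alone. Put

$$g_{i,r}=\max_{y=\pm1}\big(A_i(y)-(1+y)a_{i,r}\big)\ge A_i(-1)\ge0.$$

Some outcome of round $r$ attains all $k$ maxima at once. For that outcome, the inequality $\sum_ia_{i,r+1}\le W_r$ reads $\sum_ig_{i,r}\le c_r$. Increase $g_{1,r}$ until equality holds, and define

$$b_{i,r+1}=(1+\xi_{i,r})a_{i,r}+g_{i,r}.$$

Choose initial accounts $b_{i,1}\ge a_{i,1}$ with sum 1. Then $b_{i,r}\ge a_{i,r}$ and $\sum_ib_{i,r}=W_{r-1}$ for all $r\le T+1$.

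Next, let $s_{i,r}$ be the number of consecutive wins of agent $i$ immediately before round $r$, capped at $L$. Define a law $Q$ as follows. Given the past, the outcomes of round $r$ are independent. Agent $i$ wins with probability $p$ if $s_{i,r}<L$, and with probability $\frac12$ if $s_{i,r}=L$. Since $P(s_{i,r}=L)\le p^L$, the chain rule gives $D(P\|Q)\le Tkp^L$.

Put $\rho=(2p)^{L/(L+1)}$ and $f(s)=(2p)^{-s/(L+1)}$. Then $f(s)\le1\le\rho f(s)$ for $0\le s\le L$. Under $Q$, given the rounds before $r$, the mean of $(1+\xi_{i,r})f(s_{i,r+1})$ is $2pf(s_{i,r}+1)$ if $s_{i,r}<L$, and $f(L)$ otherwise. In both cases it is at most $\rho f(s_{i,r})$.

The potential $\Phi_r=\sum_ib_{i,r}f(s_{i,r})$ therefore satisfies

$$\mathbb E_Q[\Phi_{r+1}\mid\text{rounds before }r]\le\rho\sum_ia_{i,r}f(s_{i,r})+\sum_i(b_{i,r}-a_{i,r})\le\rho\,\Phi_r,$$

where we used $\sum_ig_{i,r}=c_r=\sum_i(b_{i,r}-a_{i,r})$. Since $\Phi_1=1$ and $W\le\rho\,\Phi_{T+1}$, we get $\mathbb E_QW\le\rho^{T+1}$. By (3), $K_T\le Tkp^L+(T+1)\log\rho$. Dividing by $T$ and letting $T\to\infty$ proves (4). $\square$

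### D. Comparison with a single agent

The gain from partners is linear up to about $1/\delta$ agents, and then it saturates.

**Theorem 3.** *For all $k$ and $p$,*

$$\frac{\min(k\delta^2,\delta)}{16\ln2}\le C_1\le C_0\le\frac{\min(k\delta^2,\delta)}{\ln2}.$$

*For fixed $k$ and either delay, $C_d/(1-H(p))$ tends to $k$ as $p\to\frac12$, and to $1$ as $p\to1$.*

*Proof.* The uniform law is subfair, so $C_0\le k(1-H(p))\le k\delta^2/\ln2$. Also $C_0\le\log(1+\delta)\le\delta/\ln2$.

For the lower bound, take $\lambda=\min(k\delta,1)/4$ in Theorem 1. The inequality $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives

$$C_0\ln2\ge\lambda\delta-\lambda^2(\delta^2+1/k)\ge\lambda\delta/2.$$

Lemma 2 gives $C_1\ge K_1/2=C_0/2$.

As $p\to1$, we use $1-H(p)\le C_d\le1$. As $p\to\frac12$, fix $T$ and stake the constant amount $\delta$ in every slot, which is a plan for small $\delta$. Taylor expansion gives $\mathbb E_P\ln W=kT\delta^2/2+O(\delta^3)$, while $(1-H(p))\ln2=\delta^2/2+O(\delta^4)$. So the lower limit of the ratio is at least $kT/(T+1)$ for every $T$. The ratio never exceeds $k$. $\square$

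## IV. Interactive search on general graphs

### A. Reduction from search to betting

A weighted median for weights $\mu\ge0$ is a vertex $q$ minimizing $\sum_v\mu(v)\operatorname{dist}(q,v)$. By [2, Lemma 4], it satisfies $\mu(S(q,z))\le\mu(V)/2$ for every neighbor $z$.

The agents run one copy of a plan for each vertex of a candidate set $U$. Given the query $q_e$ and feedback $z_e$ in slot $e$, let $\sigma_e(v)=+1$ if $z_e\ne q_e$ and $v\in S(q_e,z_e)$. Otherwise let $\sigma_e(v)=-1$.

Strategy in slot $e$:

> Give each $v\in U$ the weight $\mu_e(v)=a_e(\sigma(v))$, and all other vertices weight 0. Query a weighted median.

This uses only the slots preceding $e$. We call one such run a **sweep**.

For two agents with shared feedback, the optimal sweep is simple. Both query the same median. The weight of a vertex is then multiplied by $2p^2/s$, by $1$, or by $2(1-p)^2/s$, according as it scores $+1$ twice, once or not at all.

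**Theorem 4.** *If a plan on $B$ rounds has $W>0$ and $g=\mathbb E_P\log W>0$, then $T_d(n)\le(1+o(1))(B+d)\log n/g$. Consequently $T_d(n)\le(1+o(1))\log n/C_d$.*

*Proof.* In any sweep, $\sum_v\mu_e(v)\sigma_e(v)\le0$ for every slot. This is the median property if $z_e\ne q_e$, and it is trivial otherwise. Hence

$$\sum_{v\in U}W(\sigma(v))\le|U|,$$

and all terms are nonnegative. If $t\in U$ is never queried, then $\sigma(t)$ equals the array $\xi$ of coins. So whenever $t\in U$ and $W(\xi)>|U|$, the sweep queries $t$.

Sweep $U=V$ using $N$ repetitions of the given plan. The logarithm of the final wealth is a sum of $N$ bounded i.i.d. terms of mean $g$. For a suitable $N=(1+o(1))\log n/g$, it exceeds $\log n$ with probability $1-o(1)$. The target is then among the $O(\log n)$ queried vertices.

We finish with two short stages, as in [2]. A second sweep, with $U$ the set of queried vertices, takes $O(\log\log n)$ rounds. With probability $1-o(1)$, its $O(\log\log n)$ queries include $t$. One agent then queries each of these vertices $\lceil\log\log n\rceil$ times. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the target is the only one declared to be the target a majority of the time. These stages take $o(\log n)$ rounds.

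The last claim follows from Lemma 2 by taking optimal plans with $B$ large. $\square$

### B. Graphs on which betting is optimal

We construct unweighted graphs in which, at any query, the adversary can usually point toward a random set of nearly half the branches. This freedom lets it give every false branch a subfair sequence of outcomes. Using random, slightly biased answers against parallel queries is in the spirit of the lower bound for boosting in [14].

*1) Parameters:* Fix $\gamma\in(0,\frac14)$. By Lemma 1, there are a $B$ and a subfair law on $\Omega_B$ whose divergence $D(P\|\cdot)$ is less than $B(C_d+\gamma)$. Modify this law by turning each $+1$ into $-1$ independently with probability $\varepsilon$. For small $\varepsilon>0$, the resulting law $Q$ satisfies

$$\mathbb E_Q[\xi_e\mid\xi_{\prec e}]\le-\varepsilon,\qquad D(P\|Q)<B(C_d+\gamma).\tag{5}$$

The second inequality holds by continuity. For the first, condition on both the original and the modified outcomes preceding $e$. The probability of $+1$ is then at most $(1-\varepsilon)/2$.

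Let $m$ be large, and put

$$R=m^2,\qquad\theta=m^{-\gamma/4},\qquad N=\Big\lfloor\frac{(1-\gamma)\log m}{B(C_d+\gamma)}\Big\rfloor,\qquad\tau=NB.$$

The product law $Q^N$ on $\Omega_\tau$ also satisfies the first inequality in (5). Let $\Lambda(\xi)=P(\xi)/Q^N(\xi)$ on $\Omega_\tau$. By the second inequality and the law of large numbers,

$$P(\Lambda>m^{1-\gamma})\to0\qquad\text{as }m\to\infty.\tag{6}$$

*2) The gadget:* Let

$$X=\Big\{x\in\mathbb Z_{\ge0}^m:\ \sum_jx_j^2\le R^2,\quad x_i+x_j\le R\text{ for }i\ne j\Big\}.$$

Join $x$ and $x'$ by a unit edge when $\|x-x'\|_\infty=1$. The **root** is $0$. The **terminal** $u_j$ has $R$ in coordinate $j$ and $0$ elsewhere.

Call $j$ **heavy** at $x$ if $x_j>\theta R$, and **light** otherwise. At most $\theta^{-2}=m^{\gamma/2}$ indices are heavy at any vertex. For $y\in\{\pm1\}^m$, define

$$\varphi(x,y)_j=\begin{cases}x_j+1&\text{if }j\text{ is light at }x\text{ and }y_j=+1,\\ \max(x_j-1,0)&\text{otherwise.}\end{cases}$$

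**Lemma 3.** *For all large $m$ and all $x\in X$:*

*(a) $\operatorname{dist}(x,u_j)=R-x_j$ for every $j$.*

*(b) If $y_1,\dots,y_m$ are independent signs, all but at most one having mean at most $-\varepsilon$, then $\Pr[\varphi(x,y)\notin X]\le8\theta/\varepsilon^2$.*

*Proof.* (a) An edge changes coordinate $j$ by at most 1, which gives the lower bound. For $0\le\ell\le R-x_j$, let $x(\ell)$ have $x_j+\ell$ in coordinate $j$ and $\max(x_i-\ell,0)$ in each other coordinate $i$. This sequence ends at $u_j$, because $x_i\le R-x_j$. The squared norm and all pair sums are convex in $\ell$ and obey their bounds at both ends. So the sequence is a path in $X$.

(b) The pair constraints always hold. Two light coordinates have new sum at most $2\theta R+2\le R$. If one of the two is heavy, their sum does not increase.

For the norm, let $s=\sum_jx_j$. If $s\le R/2$, then $\|\varphi(x,y)\|_2\le R/2+\sqrt m\le R$.

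Suppose $s>R/2$. Let $y'_j=y_j$ for light $j$ and $y'_j=-1$ for heavy $j$, and put $\Delta=\sum_jx_jy'_j$. Then

$$\|\varphi(x,y)\|_2^2\le\|x+y'\|_2^2\le R^2+2\Delta+m.$$

Only light coordinates of $y'$ are random, so

$$\mathbb E\Delta\le-\varepsilon s+2\theta R,\qquad\operatorname{Var}\Delta\le\theta Rs.$$

For large $m$ we have $2\theta R+m/2\le\varepsilon R/4\le\varepsilon s/2$. A violation requires $\Delta>-m/2$, and hence $\Delta-\mathbb E\Delta>\varepsilon s/2$. By Chebyshev's inequality, this has probability at most $4\theta R/(\varepsilon^2s)\le8\theta/\varepsilon^2$. $\square$

*3) The graph:* Let $G_0$ be a single root vertex. Obtain $G_h$ from a copy of $X$ by identifying each terminal with the root of its own copy of $G_{h-1}$. The root of $G_h$ is that of $X$. The graph $G_h$ has at most $|X|m^h$ vertices.

A word $w$ over $[m]$ of length at most $h$ names a copy $G[w]$ of $G_{h-|w|}$, root included. If $|w|<h$, let $X[w]$ be its top gadget. Words of length $h$ name single vertices, and we call them **addresses**.

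Every path leaving $G[w]$ passes through its root. So for $x\in X[w]$ and $t\in G[wj]$, Lemma 3(a) gives

$$\operatorname{dist}(x,t)=R-x_j+\operatorname{dist}(u_j,t).\tag{7}$$

For a query $q$ other than the root of $G[w]$, define the **default feedback for $w$** as follows. On coin $+1$, it is the next vertex of a fixed shortest path from $q$ to that root. On coin $-1$, it is $q$ itself.

*4) The adversary:* We may fix the agents' random seed. The adversary chooses a uniformly random address for $t$ and plays in phases. At the start of a phase, it has disclosed a prefix $w$ of the address, together with all feedback and auxiliary randomness of earlier phases. The remaining digits will be uniform given this information. Once the whole address is disclosed, the phases stop and the adversary gives any feedback that agrees with the coins.

Let $J$ be the next digit. The phase uses arrays $\xi^0,\xi^1,\dots,\xi^m\in\Omega_\tau$, independent given $J$. The arrays $\xi^0$ and $\xi^J$ have law $P$, and the others have law $Q^N$.

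Say that a query $q$ **touches** $j$ if $q\in G[wj]$, or if $q\in X[w]$ and $j$ is heavy at $q$. A query touches at most $m^{\gamma/2}$ indices.

Strategy for the adversary in slot $e$ of the phase, on query $q$:

> If $q\in X[w]$, the coin is $\xi^J_e$ and the proposed feedback is $\varphi(q,(\xi^1_e,\dots,\xi^m_e))$.
>
> Otherwise, the coin is $\xi^0_e$ and the proposed feedback is the default for $w$.

A round **breaks** if some query touches $J$, or if some proposed value of $\varphi$ lies outside $X$. In an unbroken round, the proposed feedback is given. After $\tau$ unbroken rounds, the phase is **complete** and $J$ is disclosed.

In a broken round, the adversary discloses $J$. It then discloses further digits until the prefix $w'$ is the whole address or $G[w']$ contains no query of that round. In the latter case it gives the default feedback for $w'$, using the same coins. The phase then ends.

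This adversary needs no knowledge of future coins. It draws the arrays of law $Q^N$ in advance. In each slot, it uses the actual coin as $\xi^J_e$ or $\xi^0_e$, as prescribed, and tosses the other one itself.

Its feedback is correct exactly when the coin is $+1$:

- In an unbroken round with $q\in X[w]$, the index $J$ is light at $q$, so $q\ne t$. By (7), the feedback is correct exactly when it increases coordinate $J$, that is, when $\xi^J_e=+1$.
- In an unbroken round with $q\notin X[w]$, we have $q\notin G[wJ]$. All paths from $q$ to $t$, and all paths from $q$ to the root of $G[w]$, enter $X[w]$ at the same vertex. So the default feedback agrees with the coin.
- In a broken round with $q\notin G[w']$, all paths from $q$ to $t$ pass through the root of $G[w']$, and the same conclusion holds.

Neither the feedback nor the decision to stop disclosing depends on undisclosed digits. Those digits therefore remain uniform.

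**Lemma 4.** *Conditional on any past, a phase breaks with probability at most $\beta_m$, where $\beta_m\to0$ as $m\to\infty$, independently of $h$ and of the agents' strategy.*

*Proof.* Consider an ideal run of the phase, which ignores breaks and gives the proposed feedback for all $\tau$ rounds. A value of $\varphi$ outside $X$ is replaced by the query itself. The queries of the ideal run agree with the real ones up to and including the first broken round.

The ideal run is a function of $(\xi^0,\dots,\xi^m)$ that does not involve $J$. By induction and the transitivity of $\prec$, its query in slot $e$ depends only on array entries in slots preceding $e$.

Condition on those entries and on $J$. The query is then fixed, and $\xi^1_e,\dots,\xi^m_e$ are independent. All but $\xi^J_e$ have mean at most $-\varepsilon$. By Lemma 3(b) and a union bound, some value of $\varphi$ leaves $X$ with probability at most $8k\tau\theta/\varepsilon^2$.

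Let $A$ be the set of indices touched in the ideal run, so $|A|\le k\tau m^{\gamma/2}$. Let $\mathbb E_0$ denote expectation when the arrays are independent, $\xi^0$ has law $P$, and all of $\xi^1,\dots,\xi^m$ have law $Q^N$. Given $J=j$, the true law has density $\Lambda(\xi^j)$ with respect to this one. Therefore

$$\Pr\big[J\in A,\ \Lambda(\xi^J)\le m^{1-\gamma}\big]\le\frac1m\sum_{j=1}^m m^{1-\gamma}\,\mathbb E_0\mathbf 1\{j\in A\}\le k\tau m^{-\gamma/2}.$$

We may thus take

$$\beta_m=8k\tau\theta/\varepsilon^2+k\tau m^{-\gamma/2}+P(\Lambda>m^{1-\gamma}).$$

This tends to 0 by (6), since $\tau=O(\log m)$. $\square$

**Theorem 5.** *For every fixed $\eta\in(0,1)$, we have $T_d(n)\ge(1-o(1))\log n/C_d$, even on unweighted graphs.*

*Proof.* Let the agents continue with arbitrary queries after naming their vertex. Let $Y_\ell$ be the number of digits disclosed in phase $\ell$ if that phase takes place and breaks, and 0 otherwise.

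The occurrence of a break, and the queries of the broken round, are independent of the digits after $J$. For $s\ge2$, more than $s$ digits are disclosed only if one of the $k$ queries lies in the copy named by $w$ and the next $s$ digits. Given a break, this has probability at most $km^{1-s}$. So for $m>k$,

$$\mathbb EY_\ell\le\beta_m\Big(2+\sum_{s\ge2}km^{1-s}\Big)\le3\beta_m.$$

Put $M=\lfloor(1-\gamma)h\rfloor$. By Markov's inequality, $\sum_{\ell\le M}Y_\ell<\gamma h$ except with probability at most $3\beta_m/\gamma$. On that event, fewer than $h$ digits are disclosed in the first $M$ phases, and at least $M-\gamma h$ of these phases are complete.

The event is determined by the disclosed information, and on it the next digit is still uniform. Agents who name a vertex within $(M-\gamma h)\tau$ rounds therefore succeed with probability at most

$$3\beta_m/\gamma+1/m.$$

Fix $m$ so large that this is less than $1-\eta$ and that $\tau\ge(1-2\gamma)\log m/(C_d+\gamma)$. Given $n$, take $h=\lfloor\log(n/|X|)/\log m\rfloor$. Then $G_h$ has at most $n$ vertices, and

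$$\liminf_{n\to\infty}\frac{T_d(n)}{\log n}\ge\frac{(1-2\gamma)^2}{C_d+\gamma}.$$

Letting $\gamma\to0$ completes the proof of the theorem and of (1). $\square$

### C. An adversary who need not lie

In [2], the adversary may answer correctly even when the coin is $-1$. Theorem 5 still holds, since this adversary is stronger. In a sweep that never queries $t$, we now have $\sigma(t)\ge\xi$ coordinatewise. So the proof of Theorem 4 applies to every plan whose wealth is nondecreasing in each outcome.

All the explicit plans in Section III have this property, as do their repetitions. Hence (1) holds unchanged for shared feedback. For private feedback, the conclusions of Theorems 2 and 3 hold with $C_1$ replaced by either the lower or the upper limit of $\log n/T_1(n)$. We have not shown that these limits equal $C_1$ in this variant.

## V. Future directions

### A. Two agents with private feedback

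Lemma 2 determines $C_1(2,p)$ to any accuracy by a finite concave program, but we know no closed form for it. We also do not know whether optimal private plans can be chosen with nondecreasing wealth. If they can, (1) extends fully to the variant in Section IV-C.

### B. Unique shortest paths

The limit $\log(2p)$ depends on the adversary's choice among many correct answers. If shortest paths are unique, agents with shared feedback can query the same vertex and take a majority vote. The single-agent algorithm then gives a rate tending to 1 as $k$ grows. We leave open the exact noisy rate on such graphs, including the case of two agents with private feedback on a path.
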